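# A Short Convergence Proof for Air-FedSNN via a Single Drift Estimate, With a Variance Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Air-FedSNN, due to Zhang, Zhang, Wang and Yang, trains nested sub-models of different widths and aggregates them over a noisy wireless channel. We give a short proof of its non-convex convergence theorem, consisting of one mean-square estimate and one completed square. We assume smooth global and local losses, unbiased block gradients, bounded masking error and gradient moments, and centered channel noise of bounded power per block. The original bound follows, with its constants and its whole learning-rate range, whenever the variance of the aggregated gradient is below an explicit threshold. This includes zero variance, which the original proof uses implicitly. We show that the original bound is false without a variance restriction. For arbitrary variance, the same proof gives a bound with one additional term.

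**Index Terms**—Federated learning, over-the-air computation, slimmable neural network, non-convex convergence.

## I. INTRODUCTION

Federated learning (FL) lets wireless devices train a common model while keeping their data local. Two practical obstacles are the scarce uplink and the unequal capabilities of the devices. The Air-FedSNN framework of Zhang *et al.* [1] meets the first with over-the-air computation (AirComp) and the second with slimmable neural networks (SNNs) [2]. Its main result, [1, Theorem 1], bounds the average squared gradient norm in terms of the initial gap, the local drift, the masking error and the channel noise.

Two features of the existing proof motivate a new one:

- *Repeated estimates:* The linear and quadratic terms of the descent inequality are bounded separately, each through a drift lemma whose proof is omitted. The second bound produces a gradient term that must then be absorbed.
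- *Implicit hypotheses:* The proof applies smoothness to the local losses, and one of its steps requires the aggregated gradient to have zero variance.

Under the model of Section III and the assumptions of Section IV, our contributions are the following.

1. We prove the bound of [1, Theorem 1] with one drift estimate, no estimate of the second moment of the update, and no absorption. The proof covers the zero-variance case treated in [1] and all variances up to an explicit threshold. At zero variance it improves every coefficient and doubles the learning-rate range.
2. The same proof handles arbitrary variance at the cost of one term. Two examples show that neither this term nor smoothness of the local losses can simply be dropped.
3. With bounded gradient divergence in place of unbiasedness, a few more lines give the non-IID bound [1, Theorem 2], whose proof is omitted in [1].

Section II discusses earlier work and Section III fixes the model. Section IV states the results, Section V gives the examples, and Section VI concludes. The main proof is in Appendix A.

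## II. RELATED WORKS

1) *AirComp-based FL:* The only earlier proof of the theorem that we know is [1, Appendix A]. Its separate treatment of the linear and quadratic terms also appears in the analysis of full-width over-the-air FL by Chen and Bozorgasl [3].

2) *Sub-model FL:* Zhou *et al.* [4] analyze masked local models through the minimum number of devices that cover a parameter. They prove three lemmas and then bound the same two terms. Our estimate (15) is a weighted form of their Lemmas 1 and 2, and it also underlies [1, eqs. (49) and (51)].

3) *Inexact Gradient Methods:* Cancelling the quadratic term by completing a square is a standard device; see Yu, Yang and Zhu [5] and Li *et al.* [6, Lemma 2]. The argument of [5] follows a virtual average of unmasked local models and uses independence across devices. The biased-gradient framework of Ajalloeian and Stich [7] takes two inputs, a bias bound and a variance bound. For a round of local training, both depend on the local trajectories.

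4) *Key Differences from Existing Works:* The ingredients above are known, and the simplification lies in how they are combined. We do not center the update at its own mean. We subtract only the sampling error *at the broadcast model*, which is centered by assumption. Completing the square then leaves a single quantity involving the local trajectories. No virtual sequence or independence across devices is needed, and no cited result is used in the proofs.

## III. THE AIR-FEDSNN FRAMEWORK

### A. Preliminary

A server and $K$ devices minimize a loss $F:\mathbb R^q\to\mathbb R$ with finite infimum $F^*$. The coordinates are partitioned into $J$ blocks, and $\mathbf x_j$ denotes block $j$ of a vector $\mathbf x$.

In round $t\in\{1,\dots,T\}$, device $k$ holds an initial segment of the blocks. Its width $\beta_k^t\in(0,1]$ is proportional to the number of blocks held, and may be random. Let $a_{k,j}^t\in\{0,1\}$ indicate that it holds block $j$, and let $\Phi_k^t$ be the corresponding coordinate mask. As in [1], the participation numbers $S_j^t=\sum_k a_{k,j}^t$ are at least a fixed integer $\hat S\ge1$.

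### B. Local Model Training

Let $F_k^{t,l}$ be the full-batch or mini-batch loss used by device $k$ at local step $l\in\{0,\dots,\Gamma-1\}$. Starting from the global model $\mathbf w^t$, the device computes

$$
\mathbf w_k^{t,0}=\Phi_k^t\odot\mathbf w^t,\qquad
\mathbf w_k^{t,l+1}=\mathbf w_k^{t,l}-\eta\,\Phi_k^t\odot\nabla F_k^{t,l}(\mathbf w_k^{t,l}). \tag{1}
$$

### C. AirComp-Based Model Aggregation

With power-scaling factors $\sigma_j^t>0$, the server obtains

$$
\mathbf w_j^{t+1}=\sum_{k}\rho_{k,j}^t\,\mathbf w_{k,j}^{t,\Gamma}+\tilde{\mathbf z}_j^t, \tag{2}
$$

$$
\rho_{k,j}^t=\frac{a_{k,j}^te^{\beta_k^t}}{\sum_i a_{i,j}^te^{\beta_i^t}},\qquad
\tilde{\mathbf z}_j^t=\frac{\mathbf z_j^t}{\sigma_j^t\sum_i a_{i,j}^te^{\beta_i^t}}. \tag{3}
$$

Given everything that precedes the transmission, the real noise vector $\mathbf z_j^t$ has mean zero and mean squared norm at most $\sigma_z^2$.

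For vectors $\mathbf x_k^l\in\mathbb R^q$, we write $\mathcal A^t[\mathbf x_k^l]$ for their block-wise average over devices and steps:

$$
\big(\mathcal A^t[\mathbf x_k^l]\big)_j=\frac1\Gamma\sum_{k=1}^K\sum_{l=0}^{\Gamma-1}\rho_{k,j}^t\,\mathbf x_{k,j}^l. \tag{4}
$$

**Remark 1.** Here $\sigma_z^2$ is the noise power per block, as in the bound on the term $A_3$ in [1, Appendix A]. If it denotes the power per coordinate, it must be multiplied by the size of block $j$ in (7) below.

## IV. CONVERGENCE ANALYSIS FOR AIR-FEDSNN

We use the four assumptions of [1]. The last three are needed only along the iterates.

**Assumption 1.** (Smoothness): The gradients of $F$ and of the local losses $F_k^{t,l}$ are $L$-Lipschitz. In particular,

$$
F(\mathbf y)\le F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac L2\|\mathbf y-\mathbf x\|^2. \tag{5}
$$

**Assumption 2.** (Unbiased Gradient): The aggregated gradient at the broadcast model is unbiased:

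$$
\mathbf h^t:=\mathcal A^t\big[\nabla F_k^{t,l}(\mathbf w^t)\big],\qquad
\mathbb E[\mathbf h^t\mid\mathbf w^t]=\nabla F(\mathbf w^t). \tag{6}
$$

**Assumption 3.** (Model Width Bound): $\mathbb E\|\mathbf w^t-\Phi_k^t\odot\mathbf w^t\|^2\le\varphi^2\|W\|^2$ for constants $\varphi,\|W\|\ge0$.

**Assumption 4.** (Gradient Bound): $\mathbb E\|\nabla F_k^{t,l}(\mathbf w_k^{t,l})\|^2\le G^2$ for a constant $G\ge0$.

**Remark 2.** In [1], Assumption 1 is displayed for $F$ and applied to the local losses in eqs. (49) and (51). Our formulation also covers a smooth local loss $F_k$ whose gradient is observed with an error $\mathbf n_k^{t,l}$: take $F_k^{t,l}(\mathbf w)=F_k(\mathbf w)+\langle\mathbf n_k^{t,l},\mathbf w\rangle$.

Put $\gamma=\eta\Gamma$ and $\theta=L\eta\Gamma$. The quantity to be bounded is $\mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w^t)\|^2$. Define

$$
A_0=\frac{2\,\mathbb E[F(\mathbf w^1)-F^*]}{\gamma T},\qquad
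D_0=\frac{L}{\gamma T}\sum_{t=1}^T\sum_{j=1}^J\mathbb E\frac{\sigma_z^2}{(S_j^t\sigma_j^t)^2}, \tag{7}
$$

$$
\varepsilon^2=\frac{2eKL^2}{\hat S}\big(\gamma^2G^2+\varphi^2\|W\|^2\big),\qquad
\nu^2=\frac1T\sum_{t=1}^T\mathbb E\|\mathbf h^t-\nabla F(\mathbf w^t)\|^2. \tag{8}
$$

The expectation in $D_0$ can be dropped when the widths and scaling factors are deterministic.

**Theorem 1.** *Under Assumptions 1–4, for $0<\eta<\frac1{L\Gamma}$,*

$$
\mathcal G_T\le A_0+\varepsilon^2+D_0+\frac{\theta}{1-\theta}\,\nu^2. \tag{9}
$$

*In particular, if $0<\eta<\frac1{2L\Gamma}$ and $\nu\le2\varepsilon$, then*

$$
\mathcal G_T\le\underbrace{\frac{A_0}{1-2\theta}}_{A}+\underbrace{\frac{1+2\theta}{1-2\theta}\,\varepsilon^2}_{B+C}+\underbrace{\frac{D_0}{1-2\theta}}_{D}. \tag{10}
$$

*Proof.* See Appendix A. $\square$

Inequality (10) is exactly [1, eq. (23)], with the labels used there. Three comments explain how the statements compare.

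1. The statement in [1] has no condition on $\nu$, but its proof uses $\nu=0$. The passage from its eq. (50) to its eq. (51) replaces $\mathbb E\|\mathbf h^t\|^2$ by $\mathbb E\|\nabla F(\mathbf w^t)\|^2$. By (6), the former exceeds the latter by $\mathbb E\|\mathbf h^t-\nabla F(\mathbf w^t)\|^2$.
2. If Assumption 2 is read as the identity $\mathbf h^t=\nabla F(\mathbf w^t)$, as that step requires, then Theorem 1 contains [1, Theorem 1] in full. It sharpens the bound to $\mathcal G_T\le A_0+\varepsilon^2+D_0$ on twice the learning-rate range.
3. If Assumption 2 holds only in expectation, the unrestricted statement is false by Proposition 1 below. Inequality (9) is its corrected form.

For non-IID data, unbiasedness is replaced by the following condition.

**Assumption 5.** (Gradient Divergence Bound): For all $t,k,l,j$,

$$
\mathbb E\Big[\big\|\big(\nabla F_k^{t,l}(\mathbf w^t)-\nabla F(\mathbf w^t)\big)_j\big\|^2\ \Big|\ \mathbf w^t,\beta_1^t,\dots,\beta_K^t\Big]\le\zeta^2. \tag{11}
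$$

**Theorem 2.** *Under Assumptions 1 and 3–5, for $0<\eta\le\frac1{L\Gamma}$,*

$$
\mathcal G_T\le A_0+2\varepsilon^2+2J\zeta^2+D_0. \tag{12}
$$

*Proof.* See Appendix B. $\square$

This implies [1, Theorem 2], which assumes $\theta<1/4$ and has the larger right-hand side

$$
\frac{A_0+2(1+\theta)\varepsilon^2+2(1+2\theta)J\zeta^2+D_0}{1-4\theta}.
$$

## V. COUNTEREXAMPLES

The two hypotheses made explicit above cannot be omitted.

**Proposition 1.** *Inequality (10) can fail with $0<\eta<\frac1{2L\Gamma}$ in each of the following cases:*

*(i) Assumptions 1–4 hold and $\nu$ is unrestricted.*

*(ii) Assumptions 2–4 hold and $\nu=0$, but only $F$ is required to be $L$-smooth.*

*Proof.* In both examples all devices have full width, and

$$
q=J=L=\|W\|=1,\qquad \sigma_z=0,\qquad w^1=0,\qquad \varphi=\eta=0.01.
$$

(i) Let $K=\hat S=\Gamma=1$. Define $F$ by $F(0)=0$ and $F'(w)=\max\{-1,\min\{1,w\}\}$. In round $t$ use the sample loss $F(w)-s_tw$, where the $s_t$ are independent uniform signs. Assumptions 1–4 hold with $G^2=2$, and $\nu=1$.

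By induction, $w^{t+1}=(1-\eta)w^t+\eta s_t\in[-1,1]$. Hence $\mathbb E(w^{t+1})^2=(1-\eta)^2\mathbb E(w^t)^2+\eta^2$, and

$$
\lim_{T\to\infty}\mathcal G_T=\frac{\eta}{2-\eta}>0.005.
$$

However, $A_0=D_0=0$ and $\varepsilon^2=6e\eta^2$, so the right-hand side of (10) is below $0.002$.

(ii) Let $K=\hat S=\Gamma=2$, and use the exact gradients of

$$
F(w)=\sin w,\qquad F_1(w)=\frac{4\eta}{\pi}\sin\frac{\pi w}{2\eta},\qquad F_2=2F-F_1.
$$

Then $\nu=0$, and Assumptions 2–4 hold with $G=4$. Device 1 moves from $0$ to $-2\eta$ and back to $0$, while device 2 stays at $0$. Thus $w^t=0$ for all $t$, and $\mathcal G_T=1$. Since $\varepsilon^2=130e\eta^2$, the right-hand side of (10) has a limit below $0.04$ as $T\to\infty$. $\square$

The formulas in example (i) hold for every $\eta\in(0,1)$. Letting $\eta\to0$ shows that the variance term in (9) is asymptotically optimal within a factor of two.

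## VI. CONCLUSION

The convergence analysis of Air-FedSNN reduces to comparing the aggregated gradient along the local trajectories with the same aggregate at the broadcast model. Under Assumptions 1–4, this comparison gives the original bound when $\nu\le2\varepsilon$ and a corrected bound for every $\nu$. With Assumption 5 in place of Assumption 2, it gives the non-IID bound. Imperfect channel inversion, under which the aggregation weights need not sum to one, remains outside the analysis.

## APPENDIX A
## PROOF OF THEOREM 1

We may assume that $A_0$ and $D_0$ are finite. Since $1\le e^{\beta_k^t}\le e$, definition (3) gives

$$
0\le\rho_{k,j}^t\le\frac e{\hat S},\qquad
\frac{L}{\gamma T}\sum_{t=1}^T\mathbb E\|\tilde{\mathbf z}^t\|^2\le D_0. \tag{13}
$$

Fix $t$ and write $\mathbf h=\mathbf h^t$. On each block the weights sum to one and vanish for the devices that mask that block. Hence (1) and (2) give

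$$
\mathbf w^{t+1}=\mathbf w^t-\gamma\mathbf g+\tilde{\mathbf z}^t,\qquad
\mathbf g=\mathcal A^t\big[\nabla F_k^{t,l}(\mathbf w_k^{t,l})\big]. \tag{14}
$$

*The drift estimate.* The point $\mathbf w_k^{t,l}$ differs from $\mathbf w^t$ by one masking and fewer than $\Gamma$ steps. By Assumptions 3 and 4 and the triangle inequality, their root-mean-square distance is at most $\varphi\|W\|+\gamma G$. Jensen's inequality on each block, followed by (13) and Assumption 1, yields

$$
\mathbb E\|\mathbf g-\mathbf h\|^2
\le\frac{e}{\hat S\Gamma}\sum_{k,l}\mathbb E\big\|\nabla F_k^{t,l}(\mathbf w_k^{t,l})-\nabla F_k^{t,l}(\mathbf w^t)\big\|^2
\le\frac{eKL^2}{\hat S}\big(\varphi\|W\|+\gamma G\big)^2\le\varepsilon^2. \tag{15}
$$

*Completing the square.* Put $\mathbf v=\nabla F(\mathbf w^t)$ and $\mathbf d=\mathbf h-\mathbf v$. The vectors $\mathbf g$, $\mathbf h$ and $\mathbf v$ are square integrable by Assumption 4, (15) and (6), respectively. Then

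$$
\begin{aligned}
&\frac2\gamma\,\mathbb E\big[F(\mathbf w^{t+1})-F(\mathbf w^t)\big]-\frac L\gamma\,\mathbb E\|\tilde{\mathbf z}^t\|^2\\
&\quad\overset{(a)}{\le}\mathbb E\big[\theta\|\mathbf g\|^2-2\langle\mathbf v,\mathbf g\rangle\big]\\
&\quad\overset{(b)}{\le}\mathbb E\big[\|\mathbf g-\mathbf d\|^2-2\langle\mathbf v,\mathbf g-\mathbf d\rangle\big]+\frac{\theta}{1-\theta}\mathbb E\|\mathbf d\|^2\\
&\quad=\mathbb E\|\mathbf g-\mathbf h\|^2-\mathbb E\|\mathbf v\|^2+\frac{\theta}{1-\theta}\mathbb E\|\mathbf d\|^2.
\end{aligned} \tag{16}
$$

Step (a) is (5) applied to (14), where the cross terms with the conditionally centered noise vanish. Step (b) uses $\mathbb E\langle\mathbf v,\mathbf d\rangle=0$, from (6), and the convexity inequality $\|\mathbf g\|^2\le\frac1\theta\|\mathbf g-\mathbf d\|^2+\frac1{1-\theta}\|\mathbf d\|^2$. When $\nu=0$, step (b) is just $\theta\le1$.

Insert (15) into (16) and average over $t$. The losses telescope, so $F(\mathbf w^{T+1})\ge F^*$ and (13) give (9). For $\theta<\frac12$ and $\nu\le2\varepsilon$, inequality (10) follows because $1+\frac{4\theta}{1-\theta}\le\frac{1+2\theta}{1-2\theta}$. $\square$

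## APPENDIX B
## PROOF OF THEOREM 2

Keep the notation of Appendix A. Relations (13)–(15) do not use unbiasedness. Jensen's inequality on each block and (11) give $\mathbb E\|\mathbf d\|^2\le J\zeta^2$, so $\mathbf v=\mathbf h-\mathbf d$ is square integrable and step (a) of (16) still holds. Since $\theta\le1$ and $\mathbf g-\mathbf v=(\mathbf g-\mathbf h)+\mathbf d$,

$$
\mathbb E\big[\theta\|\mathbf g\|^2-2\langle\mathbf v,\mathbf g\rangle\big]
\le\mathbb E\|\mathbf g-\mathbf v\|^2-\mathbb E\|\mathbf v\|^2
\le2\varepsilon^2+2J\zeta^2-\mathbb E\|\mathbf v\|^2.
$$

Averaging over $t$ as before gives (12). $\square$

## REFERENCES

[1] Y. Zhang, G. Zhang, K. Wang, and K. Yang, "Optimizing federated learning efficiency via slimmable neural networks and AirComp for resource-heterogeneous devices," manuscript.

[2] J. Yu, L. Yang, N. Xu, J. Yang, and T. S. Huang, "Slimmable neural networks," in *Proc. ICLR*, 2019.

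[3] H. Chen and Z. Bozorgasl, "Resource-element energy difference for noncoherent over-the-air federated learning," arXiv:2605.07263, 2026.

[4] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," in *Proc. NeurIPS*, 2023, arXiv:2310.08670.

[5] H. Yu, S. Yang, and S. Zhu, "Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning," in *Proc. AAAI*, 2019, arXiv:1807.06629.

[6] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *Proc. ICML*, 2021, arXiv:2008.10898.

[7] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.
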